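# Subdomain Queries Beat the Subgradient Bound for Convex Functions with Polynomially Many Linear Pieces

Claude

*Autonomous unpublished manuscript*

## Abstract

Screening tests and working set algorithms use the linear piece of an objective that is active at a point. They also use the *subdomain* on which that piece stays active. We ask whether subdomains reduce the worst-case number of oracle queries needed for optimization. Consider minimizing $\frac\gamma2\|x\|^2+\phi(x)$ to accuracy $\epsilon$ in arbitrary dimension, where $\phi$ is a maximum of $p$ affine $G$-Lipschitz functions. Let $\kappa=G^2/(\gamma\epsilon)$. With values and subgradients alone, $\Theta(\kappa)$ queries are needed once $p\ge\kappa$. We show that with subdomains, a randomized algorithm needs only $O(\sqrt{\log p}\,\kappa^{2/3}\log^4\kappa)$ queries. Randomization is essential: deterministic algorithms still need $\Omega(\kappa)$ queries when $p\ge\kappa^2$. For such $p$ we also prove a randomized lower bound of $\Omega(\sqrt\kappa)$. All bounds count queries, with computation between queries unrestricted.

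## 1 Introduction

Many objectives in machine learning are built from linear pieces. General-purpose methods see such an objective through a first-order oracle, which reports the piece active at a query point. Often more is available. For example, when a term is the optimal value of a linear program whose costs depend affinely on $x$, the optimal vertex gives the piece. The normal cone of that vertex gives every $x$ at which the same piece is active.

Johnson and Guestrin [1] made these *subdomains* part of the problem formulation. Their screening test and working set algorithm both check whether a region lies inside a subdomain. Their analysis, refined in [2], bounds the progress made by solving a simplified objective. It does not say whether access to subdomains makes the problem easier in the worst case.

Classical lower bounds do not say either. The subgradient method is optimal in high dimension [3], even among randomized algorithms using any *local* oracle [4]. Subdomains are not local, and they trivialize the standard hard function $\max_j s_jx_j$ with hidden signs $s_j$: a single subdomain reveals every sign. However, an arbitrarily small perturbation can cut a function's subdomains into less informative fragments. One might therefore expect the classical bound to survive.

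We show that for objectives with polynomially many pieces, the bound survives for deterministic algorithms and fails for randomized ones. The speedup comes from a counting argument. A partition into $p$ parts can reveal only about $\log p$ bits about a random point. For a suitably concentrated distribution, the *centroid* of the subdomain containing one sample is therefore close to the mean of the whole distribution, regardless of dimension. This gives an estimator for the gradient of a smoothed objective whose error decays roughly as $1/M$ in the number of queries $M$. Averaging subgradients gives only $1/\sqrt M$.

We first establish this mechanism and derive an algorithm from it. We then prove lower bounds showing that the algorithm needs both subdomains and randomness. To our knowledge, the query complexity of this oracle has not been studied before.

## 2 Subdomain query framework

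We consider the problem
$$\underset{x\in\mathbb R^n}{\text{minimize}}\ \ f(x):=\tfrac\gamma2\|x\|^2+\phi(x),\qquad \phi(x)=\max_{k}\phi^k(x).\tag{P}$$
There are at most $p$ distinct pieces $\phi^k(x)=\langle a_k,x\rangle+b_k$, and $\|a_k\|\le G$. The $k$th subdomain is
$$\mathcal X^k:=\{x:\phi(x)=\phi^k(x)\}.$$
As in [1], the instance includes a selection rule $\pi$ with $x\in\mathcal X^{\pi(x)}$. A sum of convex piecewise linear terms with $p_1,\dots,p_m$ pieces fits this form with $\log p\le\sum_i\log p_i$. Its subdomains are intersections of the terms' subdomains.

An algorithm knows $n,\gamma,G$ and $p\ge2$. It can make two kinds of query at a point $x$:

- *First-order query:* returns the affine function $\phi^{\pi(x)}$, that is, a value and a subgradient.
- *Subdomain query:* returns this function together with the set $\mathcal X^{\pi(x)}$.

The goal is an $\epsilon$-solution, a point $x$ with $f(x)\le f(x^\star)+\epsilon$, where $x^\star$ minimizes $f$. Randomized algorithms must succeed with probability at least $2/3$. Rescaling $x$ and $f$ preserves $\kappa:=G^2/(\gamma\epsilon)$, so we take $\gamma=G=1$ and $\epsilon=1/\kappa$.

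For parameters $\sigma,\lambda>0$ and a center $c$, define the probability density
$$\nu_c(x)\propto\exp\Big(-\frac{\lambda\phi(x)+\frac12\|x-c\|^2}{\sigma^2}\Big).$$
Let $\bar x(c)$ be its mean. When $\nu_c(\mathcal X^k)>0$, let $\bar x^k(c)$ be its mean conditioned on $\mathcal X^k$. We use subdomains only through the following observation.

**Proposition 2.1** (A subdomain determines its centroid). *The point $\bar x^k(c)$ is the mean of $N(c-\lambda a_k,\sigma^2I)$ conditioned on $\mathcal X^k$. In particular, the answer $(\phi^k,\mathcal X^k)$ to one query determines it.*

This follows by substituting $\phi=\phi^k$ on $\mathcal X^k$ and completing the square.

## 3 Theoretical results

### 3.1 A general mechanism for exploiting subdomains

A sample from $\nu_c$ may lie at distance $\sigma\sqrt n$ from the mean. Replacing the sample by the centroid of its subdomain removes the dependence on $n$.

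**Lemma 3.1** (Centroids estimate the mean; proven in Appendix A). *Let $X\sim\rho$, where $\mathrm{KL}(\rho\|\nu_c)\le\delta$, and let $\hat x=\bar x^{\pi(X)}(c)$. Then*
$$\|\mathbb E\hat x-\bar x(c)\|^2\le2\sigma^2\delta,\qquad \mathbb E\|\hat x-\bar x(c)\|^2\le2\sigma^2(\delta+\log p).$$

To apply this result, we need a sampler whose cost is nearly linear in $\lambda/\sigma$.

**Lemma 3.2** (Sampling cost; proven in Appendix B). *There are absolute constants $C,g_0$ such that the following holds whenever $g:=10\lambda/\sigma\ge\max\{g_0,\sqrt{\log p}\}$. There is a procedure $\mathrm{Sample}(c)$ using only first-order queries, a random point $X$ coupled to it, and an event $\mathcal E$ of probability at least $1-e^{-g/2}$, such that:*

1. *The law $\rho$ of $X$ satisfies $\mathrm{KL}(\rho\|\nu_c)\le C/g^2$.*
2. *On $\mathcal E$, the procedure returns $X$.*
3. *Its number of queries $N$ satisfies $\mathbb E[N1_{\mathcal E}]\le Cg\log^3g$.*

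The mean $\bar x(c)$ is useful because it gives the gradient of a smooth surrogate for $f$. With $\xi\sim N(0,I)$, define
$$F(c):=-\frac{\sigma^2}\lambda\log\mathbb E\,e^{-\lambda\phi(c+\sigma\xi)/\sigma^2},\qquad \Phi(c):=\frac{\|c\|^2}{2(1-\lambda)}+F(c).$$

**Lemma 3.3** (Smooth surrogate; proven in Appendix A). *For $\lambda\le\frac12$, the function $\Phi$ is $1$-strongly convex and $(2/\lambda)$-smooth. Moreover,*
$$\nabla\Phi(c)=\frac c{1-\lambda}+\frac{c-\bar x(c)}\lambda,\qquad f(\bar x(c))\le\Phi(c),\qquad \min\Phi\le f(x^\star)+\sigma\sqrt{2\log p}.$$

Together, the lemmas estimate $\nabla\Phi(c)$ with error $O(\sqrt{\log p}/g)$. The cost is $O(g\log^3 g)$ first-order queries and one subdomain query.

### 3.2 Subdomain centroid algorithm

Algorithm 1 applies Nesterov's accelerated method [5] to $\Phi$ with this estimator. Its center $c_t$ has the same form as the center of the optimal ball in [1, §3.2].

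---

**Algorithm 1** Subdomain centroid method with accuracy parameter $\eta$

**initialize** $x_0=y_0=0$, $\ \lambda=\eta^{2/3}$, $\ \sigma=\eta/\sqrt{2(1+\log p)}$, $\ \theta=\sqrt\lambda/3$

**for** $t=1,\dots,T:=\lceil\frac2\theta\log\frac1\eta\rceil$ **do**

1. $c_t\leftarrow(\theta x_{t-1}+y_{t-1})/(1+\theta)$
2. $q_t\leftarrow c_t/(1-\lambda)+(c_t-\mathrm{Centroid}(c_t))/\lambda$
3. $x_t\leftarrow(1-\theta)x_{t-1}+\theta c_t-2\theta q_t$
4. $y_t\leftarrow\theta x_t+(1-\theta)y_{t-1}$

**return** $\mathrm{Centroid}(y_T)$

**function** $\mathrm{Centroid}(c)$: make a subdomain query at $X=\mathrm{Sample}(c)$ and return $\bar x^{\pi(X)}(c)$

---

**Theorem 3.4** (Faster convergence with subdomains; proven in Appendix C). *For all $n$, $p\ge2$ and $\kappa\ge2$, a randomized algorithm finds an $\epsilon$-solution of (P) with probability at least $2/3$ using*
$$O\big(\sqrt{\log p}\;\kappa^{2/3}\log^4\kappa\big)$$
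*queries. Only $O(\kappa^{1/3}\log\kappa)$ of these are subdomain queries.*

The bound is polynomially smaller than $\kappa$ whenever $\log p\le\kappa^{2/3-\delta}$ for a fixed $\delta>0$.

The theorem also covers unregularized problems. If $\phi$ has a minimizer of norm at most $R$, solve (P) with $\gamma=\epsilon/R^2$ to accuracy $\epsilon/2$. This minimizes $\phi$ to accuracy $\epsilon$ in $\tilde O(\sqrt{\log p}\,(GR/\epsilon)^{4/3})$ queries, compared with $O((GR/\epsilon)^2)$ for the subgradient method.

**Practical considerations**   Theorem 3.4 does not bound running time. A subdomain may have many facets, and Proposition 2.1 requires a Gaussian integral over it. The model is most relevant when the pieces are too numerous to list, as with the vertices of a linear program.

**Relation to methods for maxima of functions**   Nesterov's smoothing [6] also takes advantage of small $\log p$, but each step needs a weighted average over all pieces. Ball acceleration for maxima [7] evaluates individual pieces, and its cost is at least linear in $p$. Recent bundle methods [8] use first-order queries alone and converge linearly, with bounds proportional to the number of pieces. None of these results gives $o(\kappa)$ queries when $p\ge\kappa$.

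**Relation to sampling methods**   The function $F$ is the local entropy of [9], up to sign and scale, and $\nu_c$ is a restricted Gaussian distribution [10]. Passing to a centroid is a form of Rao–Blackwellization. The dimension-free sampler of [11] uses $\tilde O(g^2)$ value queries, which would cancel our gain. The sampler in Lemma 3.2 is a bouncy particle process [12] that resamples the normal velocity as in [13]. Its analysis adapts Lu's optimal transport corrector [14], which has also been applied to Hamiltonian Monte Carlo [15]. We give a full proof because our potential is nonsmooth and our start is cold.

## 4 Comparing the value of subdomains and randomization

Algorithm 1 uses both subdomains and randomness. Neither suffices alone.

**Theorem 4.1** (Deterministic algorithms; proven in Appendix D). *Let $1\le n<\kappa/8$. Any deterministic algorithm that finds $\epsilon$-solutions for all instances in $\mathbb R^n$ with at most $3n^2$ pieces makes at least $n$ queries on some instance, even if all are subdomain queries.*

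**Theorem 4.2** (Randomized algorithms; proven in Appendix D). *Let $\kappa\ge6400$. In the worst case over dimensions and instances, a randomized algorithm needs*

1. *$\Omega(\kappa)$ queries if $p\ge\kappa$ and it makes only first-order queries;*
2. *$\Omega\big(\min\{\kappa,\sqrt{\kappa\log p/\log\kappa}\}\big)$ queries if $p\ge\kappa^2$, even with subdomain queries.*

Part 1 is the classical bound [3, 4], included to track the number of pieces. Part 2 shows that some limit on $p$ is necessary: subdomains give no worst-case speedup once $\log p\ge\kappa\log\kappa$. For $\kappa^2\le p\le\kappa^{O(1)}$, the query complexities are as follows.

| | First-order queries | With subdomains |
|---|---|---|
| Deterministic | $\Theta(\kappa)$ | $\Theta(\kappa)$ |
| Randomized | $\Theta(\kappa)$ | $\Omega(\kappa^{1/2})$ and $\tilde O(\kappa^{2/3})$ |

## 5 Discussion

The subdomains in the formulation of [1] carry enough information to beat the subgradient bound, provided the pieces are not too numerous. Against a deterministic algorithm, an adversary can hide this information by surrounding each queried subdomain with a few nearly identical pieces. Hiding it from a randomized algorithm requires exponentially many pieces in a power of $\kappa$.

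We have not determined the optimal randomized exponent, which lies between $1/2$ and $2/3$ for polynomial $p\ge\kappa^2$. We also leave open the cases of nonquadratic regularizers and nonlinear subfunctions, both of which [1] allows.

## Appendix A Proofs of Lemmas 3.1 and 3.3

We repeatedly use the Donsker–Varadhan inequality
$$\mathbb E_\rho W\le\mathrm{KL}(\rho\|\nu)+\log\mathbb E_\nu e^W,\tag{1}$$
which is tight when $\rho\propto e^W\nu$.

The function $F$ is $1$-Lipschitz because $\phi$ is, and it is convex by Prékopa's theorem [16]. Differentiating the Gaussian density gives
$$\nabla F(c)=\frac{c-\bar x(c)}\lambda,\qquad\nabla^2F(c)=\frac{I-\mathrm{Cov}(\nu_c)/\sigma^2}\lambda.$$
Hence $0\preceq\nabla^2F\preceq I/\lambda$, $\ \mathrm{Cov}(\nu_c)\preceq\sigma^2I$, and $\|\bar x(c)-c\|\le\lambda$.

Tilting $\nu_c$ by $e^{\langle u,x\rangle}$ produces $\nu_{c+\sigma^2u}$. The covariance bound therefore implies
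$$\log\mathbb E_{\nu_c}e^{\langle u,x-\bar x(c)\rangle}\le\sigma^2\|u\|^2/2.\tag{2}$$
Applying (1) to linear functions and optimizing over $u$ gives, for every $\rho$,
$$\|\mathbb E_\rho x-\bar x(c)\|^2\le2\sigma^2\,\mathrm{KL}(\rho\|\nu_c).\tag{3}$$
The case $\phi=0$ gives (3) for Gaussians.

**Proof of Lemma 3.1.** Distinct subdomains overlap in null sets. Write $\rho_k=\rho(\mathcal X^k)$ and $\nu_k=\nu_c(\mathcal X^k)$. By data processing, $\sum_k\rho_k\log(\rho_k/\nu_k)\le\delta$. This sum is also the divergence from $\nu_c$ of the mixture $\sum_k\rho_k\,\nu_c(\cdot\mid\mathcal X^k)$, whose mean is $\mathbb E\hat x$. So (3) gives the first claim.

Applying (3) to each $\nu_c(\cdot\mid\mathcal X^k)$ gives
$$\mathbb E\|\hat x-\bar x(c)\|^2\le2\sigma^2\sum_k\rho_k\log\frac1{\nu_k}\le2\sigma^2\Big(\delta+\sum_k\rho_k\log\frac1{\rho_k}\Big)\le2\sigma^2(\delta+\log p).\qquad\square$$

**Proof of Lemma 3.3.** The derivative formulas give the gradient, strong convexity and smoothness. By (1),
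$$F(c)=\min_\rho\Big\{\mathbb E_\rho\phi+\tfrac{\sigma^2}\lambda\mathrm{KL}\big(\rho\,\|\,N(c,\sigma^2I)\big)\Big\},$$
and the minimum is attained at $\nu_c$. Jensen's inequality and the Gaussian case of (3) give
$$F(c)\ge\phi(\bar x(c))+\frac{\|\bar x(c)-c\|^2}{2\lambda}.$$
Choosing $\rho=N(x^\star,\sigma^2I)$ and using $\mathbb E\max_k\langle a_k,\xi\rangle\le\sqrt{2\log p}$ gives
$$F(c)\le\phi(x^\star)+\sigma\sqrt{2\log p}+\frac{\|x^\star-c\|^2}{2\lambda}.$$
Both remaining claims now follow from the identity
$$\min_c\Big\{\frac{\|c\|^2}{2(1-\lambda)}+\frac{\|x-c\|^2}{2\lambda}\Big\}=\frac{\|x\|^2}2.\qquad\square$$

## Appendix B Proof of Lemma 3.2

Throughout, $g$ exceeds a sufficiently large absolute constant and $\log p\le g^2$. Put $h(x)=(\phi(c+\sigma x)-\phi(c))/(10\sigma)$. In these coordinates the target is
$$\nu\propto e^{-\|x\|^2/2-gh(x)}.$$
We reuse the notation $h^k(x)=\langle a_k,x\rangle+b_k$ and $\pi$ for the pieces and selection rule of $h$. Now $\|a_k\|\le\frac1{10}$, $\ b_k\le h(0)=0$, and the mean of $\nu$ has norm at most $g/10$.

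### B.1 The process

We simulate a particle bouncing on the graph of $h$ under gravity $g$. For $z=(x,\zeta)\in\mathbb R^{n+1}$, define the height $s(z)=\zeta-h(x)$ and the convex set $K=\{s\ge0\}$. With $\Lambda=g^{11}$, let
$$U(z)=\tfrac12\|x\|^2+g\zeta,\qquad P(z)=\Lambda\max\{-s(z),0\},\qquad\omega\propto e^{-U-P}.$$
Under $\omega$, the variables $x$ and $s$ are independent and $x\sim\nu$. The density of $s$ is proportional to $e^{-gs}$ for $s\ge0$ and to $e^{-(\Lambda-g)|s|}$ for $s<0$. Thus $\omega(K)=1-g/\Lambda$, and $|s|$ is stochastically dominated by an exponential variable of rate $g$.

Add a velocity $v=(u,w)\in\mathbb R^n\times\mathbb R$, and let $\mu=\omega\otimes N(0,I)$. The particle follows the explicit flow $\dot z=v$, $\dot v=-\nabla U(z)$.

Set $\nabla P=\Lambda(a_{\pi(x)},-1)$ outside $K$ and $\nabla P=0$ on $K$. At rate $r=\langle v,\nabla P\rangle_+$, the particle *bounces*:
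$$v\leftarrow v-(\langle v,\mathbf n\rangle+R)\,\mathbf n,\qquad \mathbf n=\nabla P/\|\nabla P\|.$$
Here $R$ is a fresh variable with density $ye^{-y^2/2}$ on $y>0$. A *flight* is a maximal stretch of motion without a velocity jump.

A *round* draws $v\sim N(0,I)$ and an independent exponential time $\tau$ of rate $1$, then runs the process for time $\tau$. For any nonnegative or integrable function $W_t$ of the trajectory,
$$\mathbb E\int_0^\tau W_t\,dt=\mathbb EW_\tau.\tag{4}$$

To initialize, draw $x\sim N(0,I)$ repeatedly until $h(x)\le g/2$, and draw $s$ exponentially with rate $g$. Then run $\lceil80\log g\rceil$ rounds. The final $x$, mapped back to the original coordinates, is $X$.

### B.2 Invariance and domination

We first show that $\mu$ is invariant. Let $Q$ be the bounce kernel and $r^-=(-\langle v,\nabla P\rangle)_+$. The density of $R$ gives $Q(r\mu)=r^-\mu$.

Let $S_t$ be transport along the flow with killing at rate $r$. The flow preserves volume and $U+\frac12\|v\|^2$. So along it, the density of $\mu$ satisfies $\dot\mu=-r\mu+r^-\mu$ almost everywhere. Integrating gives
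$$\mu=S_t\mu+\int_0^tS_{t-t'}\,Q(r\mu)\,dt'.$$
Start the process from $\mu$. Let $\mu_t^j$ be its law at time $t$, restricted to trajectories with at most $j$ bounces. Then $\mu^0_t=S_t\mu$ and
$$\mu_t^j=S_t\mu+\int_0^tS_{t-t'}\,Q(r\mu_{t'}^{j-1})\,dt'.$$
By induction, $\mu_t^j\le\mu$. The expected number of bounces by time $t$ is therefore at most $t\int r\,d\mu<\infty$. Hence $\lim_j\mu^j_t$ has mass one and equals $\mu$.

Next we bound the initial density. The initialization rejects a draw with probability at most $pe^{-25g^2/2}\le\frac12$. Also $\mathbb Ee^{-gh(\xi)}\le e^{g^2/200}$, since $h$ lies above its active piece at $0$. So the initial density relative to $\omega$ is at most
$$2e^{g^2/2+g^2/200}/\omega(K)\le e^{g^2}.$$
By invariance, in every round and at every time $t$,
$$\mathrm{Law}(z_t,v_t)\le e^{g^2}\mu.\tag{5}$$

### B.3 Number and shape of flights

**A round has at most $3g$ bounces in expectation.** A bounce requires $\langle v,\mathbf n\rangle>0$, so it increases $w$ by at least $R/1.01$. This quantity has mean greater than $1$. The increases sum to $w_\tau-w_0+g\tau$. By (5) and the Gaussian case of (3), $\mathbb Ew_\tau\le\sqrt2g$. The claim follows from Wald's identity.

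**Flights are regular with high probability.** Call a state *regular* if $|w|\le3g$ and, for all $k$,
$$|\langle a_k,x\rangle|\le g/3,\qquad|\langle a_k,u\rangle|\le g/3.$$
Call a flight regular if its initial state is. Let $B$ be the set of irregular states. By (2) and a union bound,
$$\mu(B)\le(4p+2)e^{-9g^2/2}\le6e^{-7g^2/2}.$$
By (4), (5) and Cauchy–Schwarz, the expected number of irregular flights in a round is at most
$$e^{g^2}\Big(\mu(B)+\int_Br^-d\mu\Big)\le e^{g^2}\big(\mu(B)+2\Lambda\sqrt{\mu(B)}\big)\le e^{-g}.\tag{6}$$

On a regular flight, extended for all time, $x_t=x\cos t+u\sin t$ satisfies $|\langle a_k,x_t\rangle|\le g/2$. Therefore
$$\frac{d^2}{dt^2}\big(\zeta_t-h^k(x_t)\big)=-g+\langle a_k,x_t\rangle\le-\frac g2.\tag{7}$$
In particular, $s(z_t)$ is $\frac g2$-strongly concave in $t$.

**The penalty is small at the end of a round.** The set $\{0<P\le4g^2\}$ is a range of heights of width $4g^2/\Lambda$. On a time interval of length $d$ where $s$ is monotone, strong concavity changes $s$ by at least $gd^2/4$. So a regular flight spends time at most $8\sqrt{g/\Lambda}=8g^{-5}$ in this set.

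By (4) and (6), $z_\tau$ lies in the set with probability at most $8g^{-5}(3g+1)+e^{-g}$. Since $\omega(P>y)\le e^{-y/2}$, (5) bounds the contribution of $P>4g^2$ to $\mathbb EP(z_\tau)$ by $(4g^2+2)e^{-g^2}$. Hence
$$\mathbb EP(z_\tau)=O(g^{-2}).\tag{8}$$

### B.4 Entropy contraction

Fix a round, and let $(z,v)$ be its final state, with $z\sim\bar\rho$. Let $H$ be the divergence from $\omega$ of the position at the start of the round. Define
$$H'=\mathrm{KL}(\bar\rho\|\omega),\qquad J=\mathbb E\,\mathrm{KL}\big(\mathrm{Law}(v\mid z)\,\|\,N(0,I)\big).$$
Invariance, data processing and the chain rule give $H'+J\le H$. We will show that
$$H'\le17J+O(g^{-2}).\tag{9}$$
This implies $H'\le\frac{17}{18}H+O(g^{-2})$. The initial divergence is at most $g^2$, so after $\lceil80\log g\rceil$ rounds it is $O(g^{-2})$. Taking the $x$-marginal then proves part 1 of the lemma.

**Step 1: smooth maps.** Let $\Psi$ be smooth and convex, with bounded gradient $T=(T_x,T_\zeta)$ taking values in $K$, and bounded Hessian $M$. Put $A(z,v)=\langle v,z-T(z)\rangle$. Along a flight,
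$$\dot A=\langle v,(I-M)v\rangle-\big[U(z)-U(T)+\tfrac12\|x-T_x\|^2\big].$$
At a bounce with $k=\pi(x)$, we have $z\notin K$ and $T\in K$. Therefore
$$\langle(a_k,-1),z-T\rangle=(h^k(x)-\zeta)-(h^k(T_x)-T_\zeta)\ge0,$$
so bounces do not increase $A$. At the start of the round, $\mathbb EA=0$. Thus (4) gives $\mathbb EA\le\mathbb E\dot A$ at the final state. All terms are integrable by (5).

Condition on $z$. The Gaussian case of (3) and Cauchy–Schwarz give
$$-\mathbb EA\le\sqrt{2J\,\mathbb E\|z-T\|^2}.$$
For $\alpha>0$, applying (1) to $\frac12\langle v,(I-M-\alpha I)v\rangle$ gives
$$\mathbb E\langle v,(I-M)v\rangle\le2J-\mathbb E\log\det(M+\alpha I)+\alpha\mathbb E\|v\|^2.$$
Combining these bounds,
$$\mathbb E\big[U(z)-U(T)+\log\det(M+\alpha I)+\tfrac12\|x-T_x\|^2\big]\le2J+\sqrt{2J\,\mathbb E\|z-T\|^2}+\alpha\mathbb E\|v\|^2.\tag{10}$$

**Step 2: the optimal transport map.** Intersect $K$ with a large closed ball to obtain a compact convex $K'$ with $\omega(K')\ge1-2g/\Lambda$. Let $\omega'=\omega(\cdot\mid K')$.

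Both $\bar\rho$ and $\omega'$ have densities and finite second moments. By the theorems of Brenier and McCann [17, 18], there is a convex $\Psi$ whose gradient $T$ pushes $\bar\rho$ to $\omega'$. Its Alexandrov Hessian $M$ satisfies
$$\bar\rho(z)=\omega'(T(z))\det M(z)\qquad\bar\rho\text{-almost everywhere}.$$
We may take $\Psi$ finite everywhere with subgradients in $K'$, by replacing it with $\sup_{y\in K'}\{\langle z,y\rangle-\Psi^*(y)\}$.

Mollifications of $\Psi$ satisfy the assumptions of Step 1. Their gradients converge boundedly to $T$ and their Hessians converge to $M$, almost everywhere. Since $\log\det(M+\alpha I)\ge(n+1)\log\alpha$, Fatou's lemma extends (10) to $\Psi$.

Now use $\det(M+\alpha I)\ge\det M$ and let $\alpha\to0$. Because $P=0$ on $K'$,
$$U(z)-U(T)+\log\det M=\log\frac{\bar\rho(z)}{\omega(z)}-P(z)+\log\omega(K').$$
Writing $D^2=\mathbb E\|x-T_x\|^2$ and using (8), we obtain
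$$H'+\tfrac12D^2\le2J+\sqrt{2J\,\mathbb E\|z-T\|^2}+O(g^{-2}).\tag{11}$$

**Step 3: the vertical displacement.** Since $h$ is $\frac1{10}$-Lipschitz,
$$\|z-T\|\le1.1\|x-T_x\|+|s(z)|+|s(T)|.$$
As $T\sim\omega'$, we have $\mathbb Es(T)^2\le4/g^2$.

To bound $s(z)$, let $W=\frac14s^21_{|s|\le2g}$. Then $W\le g|s|/2$, so
$$\mathbb E_\omega e^W\le1+\tfrac14\mathbb E_\omega\big[s^2e^{g|s|/2}\big]\le1+4/g^2.$$
Using (1) for $W$ and (5) on $\{|s|>2g\}$ gives $S^2:=\mathbb Es(z)^2\le4H'+O(g^{-2})$. The square root in (11) is therefore at most
$$\sqrt{2J}\,(1.1D+S+2/g)\le\big(\tfrac12D^2+1.21J\big)+\big(\tfrac18S^2+4J\big)+\big(2g^{-2}+J\big).$$
Substituting gives $\frac12H'\le8.21J+O(g^{-2})$, which proves (9).

### B.5 Simulation with first-order queries

Let $\mathcal E$ be the event that every flight is regular and every round has $\tau\le g$. By (6), it fails with probability at most $2\lceil80\log g\rceil e^{-g}\le e^{-g/2}$.

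Consider a regular flight. By (7), $P(z_t)$ is a maximum of convex functions of $t$, and $\langle v_t,\nabla P(z_t)\rangle$ is the derivative of an active one. So the rate $r(t)$ is nondecreasing. On $[0,g+1]$ it is at most $r_{\max}:=2\Lambda g^2$. One first-order query evaluates it.

Take a grid of spacing $1/r_{\max}$ on this interval, and levels $2^i/g$ for $0\le i\le\lceil\log_2(gr_{\max})\rceil$. For each level, binary search finds the first grid point at which $r$ exceeds it. This takes $O(\log^2g)$ queries in total.

For $t\le g$, let $\hat r(t)$ be the smallest level that is at least the value of $r$ at the next grid point. Then
$$r(t)\le\hat r(t)\le\frac1g+2r\Big(t+\frac1{r_{\max}}\Big),\qquad\text{so}\qquad\int_0^t\hat r\le3+2\int_0^tr.$$
Propose times at rate $\hat r$ and accept each with probability $r/\hat r$. This generates the bounce time exactly. The integral of $r$ over the flight has mean at most $1$, so at most $5$ proposals are made in expectation.

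The procedure $\mathrm{Sample}$ simulates each flight in this way. It agrees with the ideal process on $\mathcal E$. There are $O(g\log g)$ flights in expectation, which proves parts 2 and 3. $\square$

## Appendix C Proof of Theorem 3.4

If $\kappa$ is below an absolute constant or $\log p>\kappa$, the subgradient method's $O(\kappa)$ queries suffice [19]. Otherwise, run Algorithm 1 with $\eta$ a small constant multiple of $\epsilon$. Then
$$g=10\sqrt{2(1+\log p)}\,\eta^{-1/3}$$
satisfies the assumption of Lemma 3.2, with $C/g^2\le1$ and $\log g=O(\log\kappa)$.

First suppose that every call to $\mathrm{Sample}$ returns its ideal point $X$. Let $e_t=q_t-\nabla\Phi(c_t)$. Conditionally on the past, Lemma 3.1 gives
$$\mathbb E\|e_t\|^2\le\eta^2/\lambda^2,\qquad\|\mathbb Ee_t\|^2=O(g^{-4})=O(\eta).\tag{12}$$
Let $c^\star$ minimize $\Phi$, and define
$$\Delta_t=\Phi(y_t)-\Phi(c^\star)+\tfrac14\|x_t-c^\star\|^2.$$
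Since $\|\nabla\Phi(0)\|\le1$, strong convexity gives $\Delta_0\le1$.

Write $x,y,c,q,e$ for $x_{t-1},y_{t-1},c_t,q_t,e_t$. Put $d=(1-\theta)x+\theta c-c^\star$. The updates give
$$x_t-c^\star=d-2\theta q,\qquad y_t=c-2\theta^2q,\qquad\theta d=(1-\theta)(c-y)+\theta(c-c^\star).$$
Smoothness and $4\theta^2/\lambda\le\frac12$ give
$$\Phi(y_t)\le\Phi(c)-2\theta^2\langle q-e,q\rangle+\tfrac12\theta^2\|q\|^2.$$
Add $\frac14\|d-2\theta q\|^2$ and use $2\langle e,q\rangle-\frac12\|q\|^2\le2\|e\|^2$ to obtain
$$\Delta_t\le\Phi(c)-\Phi(c^\star)+\tfrac14\|d\|^2-\theta\langle\nabla\Phi(c)+e,d\rangle+2\theta^2\|e\|^2.$$
We bound the terms involving $d$ by strong convexity, Young's inequality and convexity of the squared norm:
$$-\theta\langle\nabla\Phi(c),d\rangle\le(1-\theta)\Phi(y)+\theta\Phi(c^\star)-\Phi(c)-\tfrac\theta2\|c-c^\star\|^2,$$
$$-\theta\langle\mathbb Ee,d\rangle\le\tfrac\theta8\|d\|^2+2\theta\|\mathbb Ee\|^2,$$
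$$\|d\|^2\le(1-\theta)\|x-c^\star\|^2+\theta\|c-c^\star\|^2.$$
Conditionally on the past, it follows that
$$\mathbb E\Delta_t\le(1-\tfrac\theta2)\Delta_{t-1}+2\theta^2\mathbb E\|e\|^2+2\theta\|\mathbb Ee\|^2.$$
By (12) and the choice of parameters,
$$\mathbb E\Delta_T\le\eta+4\theta\eta^2/\lambda^2+O(\eta)=O(\eta).$$

Let $\bar x=\bar x(y_T)$, and let $\hat x$ be the output. Lemma 3.3 gives $\mathbb Ef(\bar x)-f(x^\star)=O(\eta)$, and Lemma 3.1 gives $\mathbb E\|\hat x-\bar x\|^2\le\eta^2$. Using $\|x^\star\|\le1$ and $\frac12\|\bar x-x^\star\|^2\le f(\bar x)-f(x^\star)$, we have
$$f(\hat x)-f(x^\star)\le2\big(f(\bar x)-f(x^\star)\big)+2\|\hat x-\bar x\|+\|\hat x-\bar x\|^2.$$
The right side has mean $O(\eta)$. Choose $\eta/\epsilon$ small enough that this mean is at most $\epsilon/10$.

The real run differs from the ideal run with probability at most $(T+1)e^{-g/2}\le\frac1{10}$. Stop the real run if it exceeds $10(T+1)Cg\log^3g$ first-order queries. Two applications of Markov's inequality, to the query count and the final error, bound the total failure probability by $\frac3{10}$. There are $T+1=O(\kappa^{1/3}\log\kappa)$ subdomain queries, and the stated total follows. $\square$

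## Appendix D Proofs of Theorems 4.1 and 4.2

**Proof of Theorem 4.1.** Suppose the algorithm always makes at most $n-1$ queries. Treat its output as one more query, and ignore repeated points.

Let $\alpha=1/(4n)$. An adversary maintains a set $\mathcal R$ of committed pieces, initially empty. It also maintains a set $\mathcal C$ of candidates, initially the $2n$ functions $\pm x_j$. It handles query $t$ as follows.

1. Let $u_t=\max(\mathcal R\cup\mathcal C)$. Choose $\ell_t\in\mathcal R\cup\mathcal C$ attaining $u_t$ at the query point. Answer with $\ell_t$ and the set $\{u_t=\ell_t\}$.
2. Add to $\mathcal R$ the function $\ell_t$ and the *guards* $(1-\alpha)\ell_t+\alpha\ell$ for all $\ell\in\mathcal C$.
3. If $\ell_t$ was not previously in $\mathcal R$, it is a candidate $s_jx_j$. Record the sign $s_j$ and delete both $\pm x_j$ from $\mathcal C$.

Let $\phi$ be the maximum of the final set $\mathcal R$. It has at most $n(2n+1)\le3n^2$ pieces, all $1$-Lipschitz.

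The answers are consistent with $\phi$. Every new piece is a convex combination of functions already present, so $\ell_t\le\phi\le u_t$. Thus $\phi=\ell_t$ on $\{u_t=\ell_t\}$. At any other point, some committed piece or candidate from step $t$ exceeds $\ell_t$. That piece, or that candidate's guard, shows that $\phi>\ell_t$ there.

At each of the at most $n$ queries, $\mathcal C$ still contains some pair $\pm x_j$. So $f\ge0$ at every queried point, including the output.

Set the unrecorded signs to $1$. Each piece of $\phi$ is a convex combination of the functions $\pm x_j$, with weight at least $(1-\alpha)^n\ge\frac34$ on one recorded $s_jx_j$. At $x=-s/(2n)$, every piece is therefore at most $-1/(4n)$. Hence
$$f(x^\star)\le\frac1{8n}-\frac1{4n}=-\frac1{8n}<-\epsilon,$$
and the output is not an $\epsilon$-solution. $\square$

**Proof of Theorem 4.2.** Take integers $b\ge1$ and $n\ge10b$ with $\epsilon\le b/(64n^2)$. Let $S$ be a uniformly random $b$-subset of $[n]$. Fix weights $w_1>\dots>w_{b+1}>0$ summing to $1$. Writing $x_{(i)}$ for the $i$th largest coordinate, define
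$$\phi(x)=(1-\alpha)\max_{j\notin S}x_j+\alpha\sum_{i=1}^{b+1}w_ix_{(i)}-\frac1n\sum_{j=1}^nx_j.$$
We use $\alpha=0$ for part 1 and $\alpha=b/(2n)$ for part 2. Ties are broken by index.

*What a query reveals.* For $\alpha=0$, there are at most $n$ pieces. For $\alpha>0$, there is one piece for each tuple of distinct indices $(j_1,\dots,j_{b+1})$, since one of the top $b+1$ coordinates lies outside $S$. The weights are strictly decreasing, so this piece's subdomain is exactly
$$\{x:x_{j_1}\ge\dots\ge x_{j_{b+1}}\ge x_j\text{ for all other }j\}.$$
This set does not depend on $S$.

In both parts, an answer is therefore determined by the first index outside $S$ in the sorted order of the query. We can simulate a query by testing indices for membership in $S$ in that order, stopping at the first nonmember.

*What a solution reveals.* Every subgradient has the form $q-\mathbf 1/n$, where $q$ is a probability vector with $q(S)\le\alpha$. Its norm is at most $1$. The optimality condition $-x^\star\in\partial\phi(x^\star)$ gives
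$$\sum_jx_j^\star=0,\qquad\sum_{j\in S}x_j^\star\ge\frac b{2n}.$$
By uniqueness and symmetry, $x^\star_j\ge1/(2n)$ on $S$ and $x_j^\star<0$ elsewhere. An $\epsilon$-solution $\hat x$ satisfies $\|\hat x-x^\star\|^2\le b/(32n^2)$. So the set $\hat S=\{j:\hat x_j>1/(4n)\}$ differs from $S$ in at most $b/2$ indices.

*Counting.* Suppose the algorithm makes at most $n/10$ queries, and afterwards test all of $\hat S$. On success, we have found at least $b/2$ members of $S$ and at most $r=\lfloor n/10+b/2\rfloor$ nonmembers.

However untested indices are chosen, the outcomes follow a uniformly random ordering of $b$ members and $n-b$ nonmembers. The expected number of members before the $(r+1)$th nonmember is
$$\frac{(r+1)b}{n-b+1}\le\frac{(n/4)\,b}{0.9\,n}=\frac{5b}{18}.$$
By Markov's inequality, the success probability is at most $\frac59<\frac23$. So more than $n/10$ queries are needed.

For part 1, take $b=\lfloor\kappa/6400\rfloor$ and $n=10b$. For part 2, take
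$$b=\min\big\{\lfloor\kappa/6400\rfloor,\ \lfloor\log p/\log\kappa\rfloor-1\big\},\qquad n=\lfloor\sqrt{b\kappa}/8\rfloor.$$
Then $10b\le n\le\kappa$, and the number of pieces is at most $n^{b+1}\le p$. $\square$
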